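\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FB}{\textup{\textsc{FindBest}}}
\newcommand{\EX}{\textup{\textsc{Exchange}}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Square-Root Threshold in the Memory-Regret Trade-Off for\\ Multi-Pass Streaming Bandits, from Random to Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with $T$ rounds in which $n$ arms are streamed $P$ times and only $m=n-k$ of them fit in memory. He, Ye and Zhang obtained regret $\tilde O(T^{\alpha}(k^3/n^2)^{1-\alpha})$ with $\alpha=\frac{2^P}{2^{P+1}-1}$, and stated a matching lower bound. We show that this rate can be beaten by a polynomial factor in $n$. For every fixed $P$, all $2\le m<n$ and all $T\ge n$, the minimax regret against worst-case arrival orders chosen before the game is
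\[
\Theta\Big(\sqrt{nT}+T^{\alpha}\big(k^3/n^2\big)^{1-\alpha}\min\{1,k^2/n\}^{\beta}\Big),\qquad \beta=P-2+\frac{P+2}{2^{P+1}-1}.
\]
So for $P\ge2$ the trade-off changes at $n-m\approx\sqrt n$, and the earlier lower bound does not hold as stated. If every pass comes in a fresh random order, the second term shrinks by a further factor $(k/n)^{1-\alpha}$, and this is also tight. Both results are cases of one characterization for smoothed arrival orders.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a player makes $T$ pulls among $n$ arms whose reward distributions are unknown. Its regret is the expected reward lost by not always pulling the best arm. Without further constraints the minimax regret is $\Theta(\sqrt{nT})$ \cite{ACFS02,AB09}.

The streaming model limits access to the arms. They are presented one at a time in each of $P$ passes. An arm can be pulled only while it is stored, and there is room for $m<n$ arms. Wang \cite{Wang23} determined the single-pass regret for small memory, and Agarwal, Khanna and Patil \cite{AKP22} found the exponent of $T$ for $P$ passes. The strongest general result is due to He, Ye and Zhang \cite{HYZ25}. Write
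\[
k=n-m,\qquad \alpha=\frac{2^P}{2^{P+1}-1},\qquad \Phi_0=T^{\alpha}\Big(\frac{k^3}{n^2}\Big)^{1-\alpha}.
\]
For $T\ge(n+1)^2$ and a restricted range of $P$, their Theorem~1 gives regret $O(\Phi_0)$ up to an iterated logarithm of $n$. Their Theorem~2 states a lower bound of $\Omega(\Phi_0/\log^{1-\alpha}(64nP))$ for large $T$. It therefore appeared that only logarithmic factors were left to remove.

We show that a polynomial factor can be removed. Discarding an arm is costly only if that arm returns late in the next pass. The orders are part of the instance, so they cannot depend on the player's coin flips. If the player discards $k$ random arms, then all of them usually return early when $k^2\ll n$. The player can observe this, and can then use one pass for two stages of exploration. We determine how much this saves, in worst-case order, in random order, and in between.

\subsection{Main results}

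For $\kappa\in[1,\infty]$, call the arrival orders \emph{$\kappa$-smooth} if the orders of the passes are drawn independently, before the game, from distributions that give every permutation probability at most $\kappa/n!$. The case $\kappa=1$ is \emph{random order}. The case $\kappa=\infty$ is \emph{worst-case order}: it allows any fixed sequence of $P$ permutations, as in \cite{HYZ25}. Define
\begin{equation}\label{eq:Phi}
\theta=\min\Big\{1,\frac{\kappa k}{n}\Big\},\qquad
\beta=P-2+\frac{P+2}{2^{P+1}-1},\qquad
\Phi(\rho)=\Phi_0\,\theta^{1-\alpha}\rho^{\beta}.
\end{equation}
For $P=1,2,3$ we have $\beta=0,\frac47,\frac43$, and always $P-2\le\beta\le P-1$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below are absolute, unless a subscript says otherwise.

\begin{theorem}\label{thm:ub}
Let $2\le m<n\le T$, $P\ge1$ and $\kappa\in[1,\infty]$. There is a $P$-pass algorithm storing at most $m$ arms whose regret on every instance with $\kappa$-smooth orders is
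\[
O\Big(\sqrt{nT}+\Phi\big(\min\{1,40k^2/n\}\big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $2\le m<n\le T$, $P\ge1$ and $\kappa\in[1,\infty]$. Every $P$-pass algorithm storing at most $m$ arms has regret
\[
\Omega\Big(\sqrt{nT}+\Phi\big(1-e^{-k^2/(64n)}\big)\Big)
\]
on some instance with $\kappa$-smooth orders. This holds even if the algorithm remembers its entire history and is told the order of each pass when that pass begins.
\end{theorem}

The two arguments of $\Phi$ are both $\Theta(\min\{1,k^2/n\})$. If $k^2\ge64n\ln(2P)$, both lie in $[1-\frac1{2P},1]$. Since $\beta\le P$, we get the following.

\begin{corollary}\label{cor:main}
For all $2\le m<n\le T$, $P\ge 1$ and $\kappa\in[1,\infty]$, the minimax regret is
\[
\Theta_P\Big(\sqrt{nT}+\Phi_0\cdot\min\{1,\kappa k/n\}^{1-\alpha}\cdot\min\{1,k^2/n\}^{\beta}\Big).
\]
The upper and lower bounds differ by a factor $2^{O(P)}$, and by an absolute constant if $k^2\ge64n\ln(2P)$.
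\end{corollary}

Table~\ref{tab:comp} compares the rates. In worst-case order the term $\Phi_0$ improves by a factor of order $(n/k^2)^\beta$ when $k\le\sqrt n$. For $m=n-1$ this factor exceeds $n^{P-2}$. In random order the term improves whenever $k=o(n)$. We do not determine the base of the factor $2^{O(P)}$.

\begin{table}[ht]
\centering
\caption{Regret for fixed $P$ and large $T$, where $\rho=\min\{1,k^2/n\}$}\label{tab:comp}
\medskip
\begin{tabular}{lllll}
\toprule
&Order&General bound&$k=1$, $P=2$&$k=1$, $P=3$\\
\midrule
\cite{HYZ25}&worst-case&$\tilde O(\Phi_0)$&$n^{-6/7}T^{4/7}$&$n^{-14/15}T^{8/15}$\\
this work&worst-case&$\Theta_P(\Phi_0\,\rho^\beta)$&$n^{-10/7}T^{4/7}$&$n^{-34/15}T^{8/15}$\\
this work&random&$\Theta_P(\Phi_0\,\rho^\beta(k/n)^{1-\alpha})$&$n^{-13/7}T^{4/7}$&$n^{-41/15}T^{8/15}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of our algorithms and techniques}

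We start from the large memory algorithm of \cite{HYZ25}. In each pass it tests about $k$ random arms together with a good arm, and discards arms that did not win. After a test of length $L$, the best stored arm has expected gap $O(\frac kn\sqrt{k/L})$.

We make three changes. First, we postpone the test until only about $k$ arms of the pass remain. The best arm is among these with probability $O(\theta)$, so the test can be $1/\theta$ times longer.

Second, we check whether one of the arms that were candidates for discarding in the previous pass is still to come. If so, the pass is \emph{blocked}, which has probability $O(k^2/n)$. Otherwise the pass is \emph{clear}. In a clear pass any mistake of the previous pass has been undone, and the player gains an extra stage of exploration.

Third, the lengths of the tests are chosen adaptively. After a blocked pass the player multiplies its regret budget by about $n/k^2$, which is affordable because blocked passes are rare. A potential function shows that every pattern of blocked and clear passes ends with enough accuracy.

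For the lower bound we run the algorithm on fair coins in random order, and condition on every pass being blocked. This event can have probability $n^{-(P-1)}$, so additive errors in a change of measure would overwhelm it. We define blocking so that its conditional probability is the same after every history. The rewards then remain fair coins under the conditioning, and the likelihood ratios can be controlled inside the rare event.

\paragraph{Comparison with the lower bound in \cite{HYZ25}}
We keep their plan of comparing fair coins with instances that have one biased arm, and of bounding the exploration pass by pass. However, their Theorem~2 is incompatible with our Theorem~\ref{thm:ub}. Section~\ref{sec:simple} gives a short direct counterexample.

The step that fails is in their Section~7.2. Their instance $H_j^{(p)}$ puts arm $j$ last in pass $p+1$, while the null instance $H_0$ keeps the natural order. The proof asserts that, if $j$ was discarded in pass $p$, then pass $p+1$ leaves the likelihood ratio unchanged. This accounts for the rewards but not for the order, which also affects what the player sees and does. Once both instances use the same orders, one has to pay for the probability that a discarded arm comes late. This is the source of the factor $\rho^\beta$. Our upper bound does not apply to an adversary that chooses the order after inspecting the player's memory.

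\subsection{Related work}

Maiti, Patil and Khan \cite{MPK21} proved a single-pass lower bound of $\Omega(n^{1/3}T^{2/3}m^{-7/3})$ for all $m<n$. The preprint of that work also gives $\Omega(T^{2/3}m^{-7/3})$ in random order. Wang \cite{Wang23} obtained $\Theta(n^{1/3}T^{2/3})$ for one pass with memory between $\Theta(\log^*n)$ and $n/20$. For $P$ passes and small memory, \cite{AKP22} proved bounds $\Omega(4^{-P}T^\alpha)$ and $O(T^\alpha\sqrt{nP\log T})$. Li et al.\ \cite{LZWL23} gave a constant-memory algorithm with regret $O((TP)^\alpha n^{1-\alpha}\sqrt{\log T})$. They also state a lower bound $\Omega((TP)^\alpha n^{1-\alpha})$ for $m=o(n/P)$. It agrees with ours for fixed $P$, but by Theorem~\ref{thm:ub} the factor $P^\alpha$ cannot hold uniformly in $P$.

Since \cite{HYZ25}, Ye, Zhang and Zhao \cite{YZZ25} have studied gap-dependent regret in one pass. Chen, He and Zhang \cite{CHZ25} studied the offline problem of retaining the best arm among $m$ arms. Streaming best arm identification was introduced in \cite{AW20}, and our small memory algorithm uses a randomized margin due to Jin et al.\ \cite{JHTX21}. Restricting an adversary by a density bound is standard in smoothed online learning; see \cite{HRS20}.

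\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes the model and the known results we use. Section~\ref{sec:simple} treats two passes with $m=n-1$. Theorem~\ref{thm:ub} is proved in Section~\ref{sec:large} for large memory and in Section~\ref{sec:small} for small memory. Section~\ref{sec:informal} explains the lower bound informally, and Section~\ref{sec:lb} proves it.

\section{Preliminaries}\label{sec:prelim}

Throughout we write $D=2^{P+1}-1$ and $V=\theta k^3/n^2$, so that $\Phi(\rho)=T^\alpha V^{1-\alpha}\rho^\beta$. We have
\begin{equation}\label{eq:exponents}
\alpha=\frac{D+1}{2D},\qquad 1-\alpha=\frac{D-1}{2D},\qquad D\beta=(P-2)2^{P+1}+4=\sum_{p=1}^P(p-1)2^p.
\end{equation}

\subsection{Multi-armed bandit in streaming model}

The arms are indexed by $[n]$. Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. Fix a best arm $i^*$. The \emph{gap} of arm $i$ is $\Delta_i=\mu_{i^*}-\mu_i$, and the gap of a set $S$ of arms is $\Delta(S)=\min_{i\in S}\Delta_i$. If $I_t$ is pulled in round $t$, let $\Reg=\sum_{t\le T}\Delta_{I_t}$. The regret is $\E[\Reg]$, where the expectation covers the rewards, the orders and the player's coins.

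\paragraph{The stream}
Pass $p$ presents all arms in an order $\pi_p$. The player sees the index of the arm at the head of the stream, and \emph{processes} it by storing or skipping it. The memory $\M$ never holds more than $m$ arms, and only arms in $\M$ can be pulled. Between two pulls, any number of arms can be processed or discarded. An instance consists of the reward distributions and the distributions of $\pi_1,\dots,\pi_P$. The orders are independent of the rewards and of the player's coins. The player knows $n,m,P,T$ and $\kappa$.

\paragraph{Remarks on the memory model}
Our algorithms keep $O(1)$ numbers for each stored arm and $O(1)$ global numbers. They keep no statistics of discarded arms. The algorithm of Section~\ref{sec:large} does use that the indices are $1,\dots,n$: two of its global numbers are random offsets that specify intervals of indices. The algorithms of Sections~\ref{sec:simple} and~\ref{sec:small} only need to recognize a stored arm when it arrives again.

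\paragraph{Known results}
We use two facts about bandits without a memory constraint.

\begin{proposition}[{\cite[proof of Theorem 5.1]{ACFS02}}]\label{prop:classic}
If $T\ge n\ge2$, every algorithm has regret $\Omega(\sqrt{nT})$ on some instance with Bernoulli arms.
\end{proposition}

\begin{proposition}[{\cite[Theorem 11]{LG21}}]\label{prop:md}
A mirror descent algorithm, run for $L$ rounds on a set $S$ of arms, has regret at most $\sqrt{2|S|L}$ relative to the best arm of $S$.
\end{proposition}

The subroutine $\FB(S,L)$ comes from \cite{HYZ25}. For real $L>0$, it runs mirror descent on $S$ for $\lfloor L\rfloor$ rounds and returns the arm pulled in a uniformly random round. If $L<1$, it returns any arm of $S$.

\begin{lemma}[\cite{HYZ25}]\label{lem:fb}
$\FB(S,L)$ incurs regret at most $L\Delta(S)+\sqrt{2|S|L}$. Its output has expected gap at most $\Delta(S)+2\sqrt{|S|/L}$.
\end{lemma}
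\begin{proof}
The first claim follows from Proposition~\ref{prop:md}. The second is trivial for $L<1$. For $L\ge1$, the expected gap is the regret per round, and $\lfloor L\rfloor\ge L/2$.
\end{proof}

\subsection{Concentration inequalities}

If $\xi$ has mean $d$ and lies in an interval of length $2$, Hoeffding's lemma gives $\E e^{z(\xi-d)}\le e^{z^2/2}$ for all real $z$. Let $U_t$ be the sum of $t$ independent copies of $\xi$. It follows that
\begin{equation}\label{eq:walk}
e^{-2dU_t}\text{ is a supermartingale},\qquad \Pb[U_t\le td-x]\le e^{-x^2/(2t)}\quad(x\ge0).
\end{equation}
A hypergeometric variable $Y$ with mean $\nu$ satisfies \cite[Theorem 2.10]{JLR00}
\begin{equation}\label{eq:hyper}
\Pb[Y\le\nu/2]\le e^{-\nu/8}.
\end{equation}

\section{Upper Bound Analysis for the $m=n-1$ Case}\label{sec:simple}

Here we take $P=2$, $m=n-1$, $T\ge n^{27}$ and worst-case order. This case already shows the saving, and the later sections do not depend on it.

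\subsection{The algorithm}

When the memory is full, exactly one arm is \emph{absent}. The following subroutine is called with the absent arm at the head of the stream.

\begin{quote}
$\EX(\ell)$: Let $c=\FB(\M,\ell)$. Pick a uniformly random pair $S\subseteq\M$ and let $d=\FB(S\cup\{c\},\ell)$. Discard one arm of $S\setminus\{d\}$ and store the head of the stream.
\end{quote}

Set $r=n^{-10/7}T^{4/7}$, $A=nr^{3/2}$ and $L=n^2A$.

\paragraph{Algorithm 1}
\begin{enumerate}
\item In pass 1, store the first $n-1$ arms and run $\EX(r)$.
\item In pass 2, advance to the absent arm, marking the stored arms that go by.
\item If the absent arm is one of the last two arms of the pass, run $\EX(A)$.
\item Otherwise at least two stored arms are unmarked. Let $b=\FB(\M,A)$. Discard an unmarked arm other than $b$ and store the head. Advance to the arm that is now absent, which is still to come in this pass, and run $\EX(L)$.
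\item Run mirror descent on $\M$ for the remaining rounds.
\end{enumerate}

\subsection{The analysis}

\begin{theorem}\label{thm:simple}
For $T\ge n^{27}$ and any two fixed orders, Algorithm 1 has regret $O(n^{-10/7}T^{4/7})$.
\end{theorem}
\begin{proof}
We have $r\ge n^{14}$ and $T=n^2r\sqrt A$. Therefore
\[
\sqrt{nT}=n^{7/4}r^{7/8}\le r,\qquad L\sqrt{n/A}=n^3r^{3/4}\le r,\qquad L/T=n^{1/2}r^{-1/4}\le n^{-3}.
\]
In particular Steps 1--4 take at most $5L\le T$ rounds.

By Lemma~\ref{lem:fb}, $\EX(\ell)$ incurs regret at most $2\ell\Delta(\M)+5\sqrt{n\ell}$. Any given arm belongs to its pair $S$ with probability at most $3/n$. If $i^*\notin S$, then $i^*$ is in memory afterwards. If $i^*\in S$, then the retained arm $d$ has expected gap at most $2\sqrt{3/\ell}$. So, whatever happened before the call, the memory after it has expected gap at most $11/(n\sqrt\ell)$.

Step 1 costs at most $2r$. At most $2A$ rounds are played with the memory left by Step 1, and they cost $O(A/(n\sqrt r)+\sqrt{nT})=O(r)$.

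Consider Step 4, and let $\M$ be the memory at its start. After the first discard, the new memory misses $i^*$ only if $i^*$ was that discarded arm, and then $\Delta(\M)=0$. So the gap of the new memory is at most $\Delta_b-\Delta(\M)$, whose expectation is at most $2\sqrt{n/A}$. Hence $\EX(L)$ costs $O(L\sqrt{n/A}+\sqrt{nT})=O(r)$.

Finally, Step 3 is executed only if Step 1 discards one of the last two arms of $\pi_2$. This has probability at most $6/n$. So Step 5 costs at most
\[
T\Big(\frac6n\cdot\frac{11}{n\sqrt A}+\frac{11}{n\sqrt L}\Big)+\sqrt{2nT}=77r+\sqrt{2nT}=O(r).\qedhere
\]
\end{proof}

For the same parameters and large $T$, Theorem~2 of \cite{HYZ25} asserts regret $\Omega(n^{-6/7}(\log n)^{-3/7}T^{4/7})$. Theorem~\ref{thm:simple} contradicts this for large $n$.

\section{Upper Bound Analysis for the Large Memory Case}\label{sec:large}

This section proves Theorem~\ref{thm:ub} when $2k+3\le n$.

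\subsection{The algorithm}

For each pass $p$ the player draws an independent uniform offset $o_p\in[n]$. The \emph{window} $W_p$ consists of the $2k+3$ indices $o_p+1,\dots,o_p+2k+3$, taken modulo $n$. The \emph{tail} $Z_p$ is the set of the last $k+1$ arms of pass $p$. A pass $p\ge2$ is \emph{blocked} if $W_{p-1}\cap Z_p\ne\emptyset$, and \emph{clear} otherwise.

\paragraph{Parameters}
Let
\[
\lambda=\max\Big\{1,\frac{n}{40k^2}\Big\},\qquad r=\max\big\{\sqrt{nT},\,\Phi(1/\lambda)\big\}.
\]
Set $X_1=X_2=r$. For $2\le p\le P$, set
\[
X_{p+1}=\begin{cases}\lambda X_p&\text{if pass $p$ is blocked},\\ \max\{X_p/4,\,r\}&\text{if pass $p$ is clear}.\end{cases}
\]
For $p\in[P+1]$, the regret budget is $B_p=2^{p-P-1}X_p$ and the cap on lengths is $T_p=4^{p-P-1}T$. The index $P+1$ refers to the rounds after the last pass. The lengths are $L_1=\min\{T_1,B_1/\theta\}$ and
\begin{align*}
A_p&=\min\Big\{T_p,\ 32B_p\,\frac nk\sqrt{\frac{L_{p-1}}k}\Big\}&&(2\le p\le P+1),\\
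L_p&=\begin{cases}\min\{T_p,\ A_p/\theta\}&\text{if pass $p$ is blocked},\\ \min\{T_p,\ B_p\sqrt{A_p/n}\,/\theta\}&\text{if pass $p$ is clear}\end{cases}&&(2\le p\le P).
\end{align*}

\paragraph{Algorithm 2}
For $p=1,\dots,P$, do the following.
\begin{enumerate}
\item If $p\ge2$, let $b_p=\FB(\M,A_p)$ and discard every arm except $b_p$.
\item Store the first $m-1$ arms of the pass. These are the arms outside $Z_p$. If $p\geq2$, count how many of them lie in $W_{p-1}$. The count tells whether the pass is blocked, and so determines $L_p$.
\item Let $c_p=\FB(\M,L_p)$.
\item Let $d_p=\FB\big((W_p\setminus Z_p)\cup\{c_p\},L_p\big)$.
\item Discard $k+1$ arms of $W_p\setminus Z_p$ other than $d_p$. Then store the arms of $Z_p$.
\end{enumerate}
After pass $P$, run mirror descent on $\M$ for the remaining rounds.

\medskip
Step 5 is possible because $|W_p\setminus Z_p|\ge k+2$. The memory holds at most $m$ arms after Step 2, and exactly $m-1$ after Step 5. The passes take at most $3\sum_{p\le P}T_p<T$ rounds.

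\subsection{The analysis}

The length $A_p$ measures how long the player can afford to use the memory left by pass $p-1$. We first show that after the last pass it reaches the whole horizon.

\begin{lemma}\label{lem:potential}
For every pattern of blocked and clear passes, $A_{P+1}=T$.
\end{lemma}
\begin{proof}
Logarithms in this proof have base 2. Put
\[
\ell=\log\lambda,\qquad \eta=\log\big(16\sqrt{n/V}\big),\qquad x_p=\log\frac{X_p}{\sqrt{nT}},\qquad a_p=\log\frac{A_p}T .
\]
Then $\ell\ge0$ and $x_p\ge0$. Also $\eta\ge4+\ell$, because $\sqrt{n/V}\ge n/k\ge\lambda$. Let $e_j=(j-1)2^{j+1}+2$, so that
\[
e_0=0,\qquad e_j=2e_{j-1}+2^{j+1}-2,\qquad 2e_{P-1}=D\beta .
\]
For $2\le p\le P+1$, write $j=P+1-p$ and define
\[
\Psi_p=a_p+2j+(2^{j+1}-2)(x_p+\eta)+e_j\ell .
\]
We prove $\Psi_p\ge0$ by induction. This suffices, since $\Psi_{P+1}=a_{P+1}$ and $A_{P+1}\le T$.

Fix $p\in[P]$ and $j=P+1-p$. If $p\ge2$, assume $\Psi_p\ge0$. If $A_{p+1}=T_{p+1}$, then $a_{p+1}=-2(j-1)$ and so $\Psi_{p+1}\ge0$. This covers the case $L_p=T_p$, because
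\[
32B_{p+1}\frac nk\sqrt{T_p/k}\ \ge\ 32\sqrt{nT_{p+1}}\sqrt{T_p/n}\ =\ 16T_{p+1}.
\]
So assume that neither $L_p$ nor $A_{p+1}$ is capped. With $y=\log(\theta L_p/T)$, the definition of $A_{p+1}$ reads $a_{p+1}=x_{p+1}+\eta+2-j+y/2$. Hence
\begin{equation}\label{eq:psi}
2\Psi_{p+1}=y+2j+(2^{j+1}-2)(x_{p+1}+\eta)+2e_{j-1}\ell .
\end{equation}

\emph{First pass.} Here $j=P$, $x_2=x_1$ and $y=x_1-P-\frac12\log(T/n)$. So
\[
2\Psi_2=P+Dx_1-\tfrac12\log(T/n)+(D-1)\eta+D\beta\ell .
\]
By \eqref{eq:exponents}, the inequality $r\ge\Phi(1/\lambda)$ says that $Dx_1\ge\frac12\log(T/n)-(D-1)(\eta-4)-D\beta\ell$. Thus $\Psi_2\ge0$.

\emph{Blocked pass.} Here $y=a_p$ and $x_{p+1}=x_p+\ell$. By \eqref{eq:psi} and the recurrence for $e_j$, we get $2\Psi_{p+1}=\Psi_p\ge0$.

\emph{Clear pass.} Here $y=x_p-j+a_p/2$ and $x_{p+1}\ge x_p-2$. By \eqref{eq:psi},
\[
4\Psi_{p+1}-\Psi_p\ \ge\ 2x_p+(2^{j+1}-2)(x_p+\eta-4-\ell)+2e_{j-1}\ell\ \ge\ 0.\qedhere
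\]
\end{proof}

For $2\le p\le P+1$, let $\mathcal G_p$ be generated by $\pi_1,\dots,\pi_{p-1}$ and $W_1,\dots,W_{p-2}$. The numbers $X_p$, $B_p$, $L_{p-1}$ and $A_p$ are $\mathcal G_p$-measurable. Moreover $\mathcal G_p$, $W_{p-1}$ and (for $p\le P$) $\pi_p$ are mutually independent. For every arm $i$ and pass $p$,
\begin{equation}\label{eq:marginals}
\Pb[i\in W_p]=\frac{2k+3}n\le\frac{5k}n,\qquad \Pb[i\in Z_p]\le\min\Big\{1,\frac{\kappa(k+1)}n\Big\}\le2\theta .
\end{equation}

\begin{lemma}\label{lem:budget}
$\sum_{p=1}^{P+1}\E B_p\le4r$.
\end{lemma}
\begin{proof}
It suffices to show $\E X_p\le2r$. If $\lambda=1$, then $X_p=r$ for all $p$. Otherwise, a union bound over the tail shows that, given $\mathcal G_p$, pass $p$ is blocked with probability at most $(k+1)5k/n\le1/(4\lambda)$. Hence
\[
\E[X_{p+1}\mid\mathcal G_p]\le X_p/4+(X_p/4+r),
\]
and the claim follows by induction.
\end{proof}

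\begin{lemma}\label{lem:pass}
The regret of pass $p$ is $O(\E B_p)$. The regret after the last pass is $O(\E B_{P+1})$.
\end{lemma}
\begin{proof}
First condition on all orders and windows. This fixes all the lengths. Let $h_p$ and $g_p$ be the conditional expectations of $\Delta(\M)$ after Step 2 and after Step 5 of pass $p$.

The arm $i^*$ can be missing after Step 5 only if $i^*\in W_p\setminus Z_p$. In that case it took part in Step 4, which involves at most $6k$ arms and whose winner is kept. It can be missing after Step 2 only if $i^*\in Z_p$, and for $p\ge2$ the arm $b_p$ is in memory at that time. Lemma~\ref{lem:fb} therefore gives
\begin{equation}\label{eq:gh}
g_p\le\one[i^*\in W_p]\cdot5\sqrt{k/L_p},\qquad h_p\le\one[i^*\in Z_p]\big(g_{p-1}+2\sqrt{n/A_p}\big)\quad(p\ge2).
\end{equation}
Also $h_1\le\one[i^*\in Z_1]$.

By the same lemma, Steps 1, 3 and 4 cost at most
\[
A_pg_{p-1}+\sqrt{2nA_p},\qquad L_ph_p+\sqrt{2nL_p},\qquad L_p\big(h_p+2\sqrt{n/L_p}\big)+\sqrt{2nL_p},
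\]
respectively. Since $A_p,L_p\le T_p$ and $\sqrt{nT_p}\le B_p$, pass $p$ costs at most
\begin{equation}\label{eq:passcost}
A_pg_{p-1}+2L_ph_p+7B_p,
\end{equation}
where the first term is absent for $p=1$.

Now average over the orders and windows. For $p=1$ we have $\E[L_1h_1]\le2B_1$ by \eqref{eq:marginals}. For $2\le p\le P+1$, \eqref{eq:marginals}, \eqref{eq:gh} and the definition of $A_p$ give
\begin{equation}\label{eq:Ag}
\E[A_pg_{p-1}]\le\E\Big[A_p\cdot\frac{5k}n\cdot5\sqrt{k/L_{p-1}}\Big]\le800\,\E B_p .
\end{equation}
It remains to bound $L_ph_p$ for $2\le p\le P$. We treat the two terms from \eqref{eq:gh} separately.

The term $\one[i^*\in Z_p]\,g_{p-1}$ vanishes unless $i^*\in W_{p-1}\cap Z_p$. In that case the pass is blocked, so $L_p\le A_p/\theta$. By independence,
\[
\E\big[L_p\one[i^*\in Z_p]\,g_{p-1}\big]\le\E\Big[\frac{A_p}\theta\cdot2\theta\cdot\frac{5k}n\cdot5\sqrt{k/L_{p-1}}\Big]\le1600\,\E B_p .
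\]
For the other term, note that $A_p=\sqrt{nA_p}\sqrt{A_p/n}\le B_p\sqrt{A_p/n}$. So $L_p\le B_p\sqrt{A_p/n}/\theta$ in both kinds of pass, and
\[
\E\big[L_p\one[i^*\in Z_p]\cdot2\sqrt{n/A_p}\big]\le4\,\E B_p .
\]
Thus \eqref{eq:passcost} has expectation $O(\E B_p)$.

The rounds after the last pass cost at most $\E[Tg_P]+\sqrt{2nT}$. Lemma~\ref{lem:potential} gives $T=A_{P+1}$, so this is $O(\E B_{P+1})$ by \eqref{eq:Ag}.
\end{proof}

By Lemmas~\ref{lem:budget} and~\ref{lem:pass}, Algorithm 2 has regret $O(r)$. This proves Theorem~\ref{thm:ub} for $2k+3\le n$.

\section{Upper Bound Analysis for the Small Memory Case}\label{sec:small}

Now let $2k+3>n$. Then $k\ge n/4$, so $V\ge n/256$ and $40k^2/n\ge1$. It is therefore enough to obtain regret $O(T^\alpha n^{1-\alpha})$ for every fixed sequence of orders. Up to an iterated logarithm and restrictions on $P$ and $T$, this is the bound of \cite{HYZ25}. We include a proof with two memory slots so that Theorem~\ref{thm:ub} holds for all parameters.

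\subsection{The algorithm}

The player keeps one arm, the \emph{king}. In a pass with accuracy $\eps\le1/4$, every arriving arm other than the king challenges it to a duel. The random margin in the duel is adapted from \cite{JHTX21}.

\begin{quote}
\emph{The $j$-th duel of the current king in this pass.} Let $\gamma=2\eps$ with probability $1/\sqrt j$, and $\gamma=4\eps$ otherwise. In each step, pull both arms, and add to a running sum the challenger's reward minus the king's reward minus $\gamma$. The challenger wins as soon as the sum is at least $\sqrt j/\eps$. It loses as soon as the sum is at most $-1/\eps$, or if it has not won after $N_j=\lceil16\sqrt j/\eps^2\rceil$ steps. A winning challenger becomes the king. The other arm is discarded.
\end{quote}

\paragraph{Algorithm 3}
Let $r=T^\alpha n^{1-\alpha}$, and let $\eps_p=2^{P-p}(n/r)^{1-2^{-p}}$ for $0\le p\le P$. The first arm of the stream is the initial king. Run pass $p$ with accuracy $\eps_p$ if $\eps_p\le1/4$, and skip it otherwise. After the last pass, pull the king. Stop whenever $T$ rounds have been played.

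\subsection{The analysis}

Gaps are nonnegative, so we may ignore the stopping rule when bounding the cost of the passes.

Consider one duel. Let $v$ be the challenger's mean minus the king's mean, let $N$ be the number of steps, and put $d=v-\gamma$. Conditioned on $\gamma$,
\begin{align}
d<0&\ \Longrightarrow\ \Pb[\text{challenger wins}]\le e^{-2|d|\sqrt j/\eps}\quad\text{and}\quad \E N\le\frac{2}{\eps|d|},\label{eq:neg}\\
d\ge\eps&\ \Longrightarrow\ \Pb[\text{challenger loses}]\le2e^{-2d/\eps}\le\tfrac12.\label{eq:pos}
\end{align}
The first bound in \eqref{eq:neg} is the maximal inequality for the supermartingale in \eqref{eq:walk}. The second follows from Wald's identity, since the final sum is at least $-1/\eps-2\ge-2/\eps$. For \eqref{eq:pos}, the maximal inequality bounds the probability of reaching $-1/\eps$ by $e^{-2d/\eps}$. Since $\sqrt j/\eps\le N_jd/2$, the probability of running out of steps is at most $e^{-N_jd^2/8}\le e^{-2d/\eps}$ by \eqref{eq:walk}.

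\begin{lemma}\label{lem:small}
Suppose a pass with accuracy $\eps\le1/4$ starts with a king of gap $G$. Then its final king has expected gap at most $6\eps$, and the pass incurs regret $O(n(G+\eps)/\eps^2)$.
\end{lemma}
\begin{proof}
We first claim that, from any state between duels to any fixed later position in the pass, the king's gap increases by at most $\eps$ in expectation. Use induction on the number of positions in between. Suppose the present king is replaced in its $j$-th duel by a challenger with advantage $v$. By induction, the conditional expected increase is at most $\eps-v$. If $\eps-v=x\eps$ with $x>0$, then $d\le-(1+x)\eps$. By \eqref{eq:neg}, this duel contributes at most $x\eps e^{-2(1+x)\sqrt j}\le\eps e^{-2\sqrt j}$. Since $\sum_{j\ge1}e^{-2\sqrt j}\le\frac12$, the claim follows.

When $i^*$ arrives, let $v$ be the king's gap. If $v>5\eps$, then by \eqref{eq:pos} the expected gap after the duel is at most $2ve^{-2(v/\eps-4)}\le5\eps$. If $v\le5\eps$, the same bound is trivial. The claim now gives a final expected gap of at most $6\eps$.

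For the regret, let $G_i$ be the king's gap when the $i$-th arm of the pass arrives. The claim gives $\E G_i\le G+\eps$. A step of the corresponding duel costs $2G_i-v$. The term $-v$ is positive only if $v<0$, and then $|v|\,\E N\le2/\eps$ by \eqref{eq:neg}.

If $v\le3\eps$, then $\E N\le N_j/\sqrt j+2/\eps^2\le19/\eps^2$. If $v>3\eps$, then the challenger wins with probability at least $1/(2\sqrt j)$ by \eqref{eq:pos}, and $N\le17\sqrt j/\eps^2$. In both cases, given the past,
\[
\E N\le\eps^{-2}\big(19+34j\,\Pb[\text{challenger wins}]\big).
\]
A king that is replaced in its $j$-th duel has been king at $j$ positions. So the sum of $jG_i$ over the duels won by challengers is at most $\sum_iG_i$. The regret of the pass is therefore at most $106\eps^{-2}\sum_i\E G_i+2n/\eps=O(n(G+\eps)/\eps^2)$.
\end{proof}

After pass $p$ the king has expected gap at most $6\eps_p$. This also holds for $p=0$ and for skipped passes, because then $6\eps_p>1$. The sequence $\eps_p$ is decreasing, so pass $p$ costs $O(n\eps_{p-1}/\eps_p^2)=O(2^{p-P}r)$. The remaining rounds cost at most $6\eps_PT=6r$. The total is $O(r)$, which completes the proof of Theorem~\ref{thm:ub}.

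\section{Informal Elaboration on the Lower Bounds}\label{sec:informal}

This section gives intuition only. Suppose an algorithm has regret $r$ and explores for about $L_p$ rounds in pass $p$. Let $\rho\approx\min\{1,k^2/n\}$.

The adversary can place a much better arm among the last $k$ arms of the first pass with probability about $\theta$. This forces $\theta L_1\lesssim r$.

In pass $p$ the algorithm must give up about $k$ arms. With $L_p$ pulls it cannot rule out an advantage of $\sqrt{k/L_p}$ for most of them. So an arm with this advantage is discarded with probability about $k/n$. The adversary can make that arm late in the next pass with probability about $\theta$.

This argument can be repeated as long as some discarded arm is late in every pass, for then the algorithm never gets an extra stage. That happens in passes $2,\dots,p$ with probability about $\rho^{p-1}$. We arrive at
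\[
\theta L_1\lesssim r,\qquad \rho^{p-1}\,\theta\,\frac kn\sqrt{\frac k{L_p}}\,L_{p+1}\lesssim r\quad(p<P),\qquad \rho^{P-1}\,\frac kn\sqrt{\frac k{L_P}}\,T\lesssim r .
\]
Eliminating $L_1,\dots,L_P$ gives $r\gtrsim\Phi(\rho)$.

\section{Lower Bound Analysis}\label{sec:lb}

Fix an algorithm whose regret is at most $r$ on every instance with $\kappa$-smooth orders. It may remember everything, and it learns $\pi_p$ when pass $p$ begins. We may assume that it processes the rest of the stream after its last pull. Let $\rho=1-e^{-k^2/(64n)}$.

\paragraph{Hard instances}
Let $\eps_0=\frac12$, and let $\eps_1,\dots,\eps_P\in(0,\frac14]$ be fixed later. Under $\Pb_0$, all arms are Bernoulli with mean $\frac12$. Under $\Pb_{i,p}$, the mean of arm $i$ is raised to $\frac12+\eps_p$. Under all these laws the orders are independent and uniform. We write $\E_0$ and $\E_{i,p}$ for the expectations.

In this section the tail $Z_p$ consists of the last $s=\lceil k/2\rceil$ arms of pass $p$. We have $\E_{i,p}[\Reg]\le r$ for all $i$ and $p$. For $0\le p<P$ we also have
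\begin{equation}\label{eq:tilt}
\E_{i,p}\big[\Reg\cdot\one[i\in Z_{p+1}]\big]\le\frac{rk}{\theta n}.
\end{equation}
To see this, put $f=\min\{\kappa,n/s\}\ge\theta n/k$. Change the law of $\pi_{p+1}$ so that its density with respect to the uniform law is $f$ on $\{i\in Z_{p+1}\}$, and a constant in $[0,1]$ elsewhere. The new orders are $\kappa$-smooth, and the regret under them is at least $f$ times the left side of \eqref{eq:tilt}.

\paragraph{Additional notation}
\emph{Checkpoint $p$} is the moment right after the first arm of $Z_p$ is processed. It comes before $\pi_{p+1}$ is revealed. Let $\tau_p$ be the total number of pulls before checkpoint $p$. Let $\mathcal F_p$ be the history up to it, including the algorithm's random seed and $\pi_1,\dots,\pi_p$.

For $p\in[P]$, let $\Lambda_{i,p}(t)$ be the likelihood ratio of $\Pb_{i,p}$ to $\Pb_0$ after $t$ pulls. It has one factor for each pull of arm $i$, equal to $1+2\eps_p$ for reward $1$ and to $1-2\eps_p$ for reward $0$. The orders contribute no factor, since they have the same law under both measures.

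At checkpoint $p$, exactly $n-s+1$ arms of the pass have been processed. At least $k-s+1=\lfloor k/2\rfloor+1$ of them are outside the memory. Among these, let $O_p$ consist of the $u=\lceil k/4\rceil$ arms with the largest values of $\Lambda_{i,p}(\tau_p)$, with ties broken by index. No arm of $O_p$ can be pulled again until it is processed in a later pass. Define the event
\[
C_p=\big\{\Lambda_{i,p}(\tau_p)\ge\tfrac12\text{ for all }i\in O_p\big\}.
\]

Let $\nu=us/n\ge k^2/(8n)$. In this section, pass $p+1$ is called \emph{blocked} if $|O_p\cap Z_{p+1}|\ge\nu/2$. The intersection then has at least $y=\max\{1,\nu/2\}$ elements. Under $\Pb_0$ and given $\mathcal F_p$, its size is hypergeometric with parameters $n,u,s$. So the conditional probability of blocking is a number $q$ that depends neither on $p$ nor on the history. By \eqref{eq:hyper},
\begin{equation}\label{eq:q}
q\ge1-e^{-\nu/8}\ge\rho,\qquad qy\ge\frac\nu{10}\ge\frac{k^2}{80n}.
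\end{equation}
The second bound uses $1-e^{-\nu/8}\ge\min\{\nu,2\}/10$.

Let $E_p\in\mathcal F_p$ be the event that passes $2,\dots,p$ are all blocked, and let $\Q=\Pb_0[\,\cdot\mid E_P]$. Since $\Pb_0[E_P\mid\mathcal F_p]=q^{P-p}\one[E_p]$, we have
\begin{equation}\label{eq:Q}
\Pb_0[F\cap E_p]=q^{p-1}\Q[F]\qquad\text{for every }F\in\mathcal F_p .
\end{equation}

\subsection{Likelihood ratio}

\begin{lemma}\label{lem:lr}
For $p\in[P]$ and $t>0$, we have $\Q[\tau_p\le t\text{ and }C_p\text{ fails}]\le64\eps_p^2t/k$.
\end{lemma}
\begin{proof}
Consider the game with fair coins in which each order after the first is drawn, when it is revealed, uniformly among the orders that make its pass blocked. The density of this game with respect to $\Pb_0$ is $q^{-(P-1)}\one[E_P]$, so its law is $\Q$. Hence under $\Q$ every reward is a fair coin given the past.

It follows that each $\Lambda_{i,p}$ is a $\Q$-martingale with mean $1$. Also, each pull changes $\sum_i\ln\Lambda_{i,p}$ by $\frac12\ln(1-4\eps_p^2)\ge-\frac83\eps_p^2$ in conditional expectation. Let $\varphi(x)=x-1-\ln x\ge0$, and let $\sigma=\min\{\tau_p,\lfloor t\rfloor\}$. This is a bounded stopping time, where the history at a given time includes all moves made before the next reward is seen. Optional stopping gives
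\[
\E_{\Q}\sum_{i=1}^n\varphi\big(\Lambda_{i,p}(\sigma)\big)\le\tfrac83\eps_p^2t .
\]
Suppose $\tau_p\le t$ and $C_p$ fails. Then $\sigma=\tau_p$. By the choice of $O_p$, at least $(\lfloor k/2\rfloor+1)-u+1\ge k/4$ arms have likelihood ratio below $\frac12$. Each contributes more than $\varphi(\frac12)>\frac16$, so the sum is at least $k/24$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Analysis for each pass}

\begin{lemma}\label{lem:each}
The following bounds hold.
\begin{enumerate}
\item[(a)] For $t>0$, $\ \Q[\tau_1>t]\le\dfrac{4r}{\theta t}$.
\item[(b)] For $1\le p<P$ and $0<t<t'$, $\ \Q[\tau_p\le t,\ C_p,\ \tau_{p+1}>t']\le\dfrac{160\,rn}{\theta k\rho^{p-1}\eps_p(t'-t)}$.
\item[(c)] For $0<t<T$, $\ \Q[\tau_P\le t,\ C_P]\le\dfrac{8rn}{k\rho^{P-1}\eps_P(T-t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $i\in Z_1$, then arm $i$ is not pulled before checkpoint 1. So $\tau_1\one[i\in Z_1]$ has the same law under $\Pb_0$ and $\Pb_{i,0}$, and \eqref{eq:tilt} gives
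\[
\tfrac12\,\E_0\big[\tau_1\one[i\in Z_1]\big]\le\frac{rk}{\theta n}.
\]
Summing over $i$ and using $s\ge k/2$ yields $\E_0\tau_1\le4r/\theta$. Now apply Markov's inequality and \eqref{eq:Q} with $p=1$.

(b) Let $F\in\mathcal F_{p+1}$ be the event in question, and let $F_i=F\cap E_{p+1}\cap\{i\in O_p\cap Z_{p+1}\}$. On $F_i$, arm $i$ is not pulled between checkpoints $p$ and $p+1$. So $\Lambda_{i,p}(\tau_{p+1})=\Lambda_{i,p}(\tau_p)\ge\frac12$ there. Since $F_i\in\mathcal F_{p+1}$,
\[
\Pb_{i,p}[F_i]=\E_0\big[\one[F_i]\,\Lambda_{i,p}(\tau_{p+1})\big]\ge\tfrac12\Pb_0[F_i].
\]
Under $\Pb_{i,p}$ we have $\Reg\ge\eps_p(t'-t)$ on $F_i$. Apply \eqref{eq:tilt} and sum over $i$ to get
\[
\sum_i\Pb_0[F_i]\le\frac{2rk}{\theta\eps_p(t'-t)} .
\]
On the other hand, every outcome in $F\cap E_{p+1}$ lies in at least $y$ of the events $F_i$. By \eqref{eq:q} and \eqref{eq:Q},
\[
\sum_i\Pb_0[F_i]\ge yq^p\,\Q[F]\ge\frac{k^2}{80n}\rho^{p-1}\Q[F].
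\]
Together these give (b).

(c) Let $F\in\mathcal F_P$ be the event in question, and let $F_i=F\cap E_P\cap\{i\in O_P\}$. As before, $\Pb_{i,P}[F_i]\ge\frac12\Pb_0[F_i]$. On $F_i$, arm $i$ is never pulled after checkpoint $P$. Hence $r\ge\frac12\eps_P(T-t)\Pb_0[F_i]$. Sum over $i$ and use $\sum_i\Pb_0[F_i]=uq^{P-1}\Q[F]\ge\frac k4\rho^{P-1}\Q[F]$.
\end{proof}

\subsection{Regret lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $\Phi=\Phi(\rho)$. Proposition~\ref{prop:classic} gives $r=\Omega(\sqrt{nT})$, so we may assume $\Phi\ge4\sqrt{nT}$. Suppose for contradiction that $r\le2^{-20}\Phi$.

\emph{Choice of parameters.} Define $z_1=\Phi/T$ and, for $p\in[P]$,
\[
z_{p+1}=\gamma_p\sqrt{z_p},\qquad\text{where}\quad\gamma_p=\frac{\Phi}{\rho^{p-1}\sqrt{TV}} .
\]
By \eqref{eq:exponents},
\[
z_{P+1}^{2^P}=z_1\prod_{p=1}^P\gamma_p^{2^p}=\Phi^D\,T^{-2^P}\,V^{-(2^P-1)}\rho^{-D\beta}=1 .
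\]
Also $\gamma_p^2\ge16n/V\ge16/\theta$. Going backwards from $z_{P+1}=1$, we obtain $z_p\le\theta z_{p+1}^2/16\le\theta z_{p+1}/16$ for all $p\in[P]$.

Let $w_p=z_pT/\theta$ for $p\in[P+1]$. For $p\in[P]$, set
\[
t_p=8^{P-p}w_p,\qquad \eps_p=\frac{4^{p-P}}{32}\sqrt{\frac k{w_p}} .
\]
Then $t_p\le t_{p+1}/2$ for $p<P$, and $t_P\le T/2$. Since $w_p\ge w_1=\Phi/\theta\ge k$, we have $\eps_p\le\frac14$ as required. The recurrence gives
\begin{equation}\label{eq:epsw}
\eps_pw_{p+1}=\frac{4^{p-P}}{32}\cdot\frac{\Phi n}{\theta k\rho^{p-1}},\qquad w_{P+1}=\frac T\theta .
\end{equation}

\emph{The contradiction.} Lemmas~\ref{lem:lr} and~\ref{lem:each}, together with \eqref{eq:epsw}, give
\begin{align*}
\Q[\tau_1>t_1]&\le4r/\Phi\le2^{-18},\\
\Q[\tau_p\le t_p,\ C_p\text{ fails}]&\le2^{p-P-4}&&(1\le p\le P),\\
\Q[\tau_p\le t_p,\ C_p,\ \tau_{p+1}>t_{p+1}]&\le320\cdot32\cdot8\cdot2^{p-P}\,r/\Phi\le2^{p-P-3}&&(1\le p<P),\\
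\Q[\tau_P\le t_P,\ C_P]&\le512\,r/\Phi\le2^{-11}.
\end{align*}
Every outcome belongs to one of these events. To see this, check the conditions $\tau_1\le t_1$, $C_1$, $\tau_2\le t_2$, \dots, $C_P$ in turn. The first one that fails puts the outcome in one of the first three lines, and if none fails it is in the last line. But the probabilities sum to at most $2^{-18}+\frac18+\frac18+2^{-11}<1$. Hence $r>2^{-20}\Phi$, which proves the theorem.
\end{proof}

\begin{thebibliography}{LZWL23}

\bibitem[AB09]{AB09}
J.-Y. Audibert and S. Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[ACFS02]{ACFS02}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[AKP22]{AKP22}
A. Agarwal, S. Khanna, and P. Patil.
A sharp memory-regret trade-off for multi-pass streaming bandits.
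In \emph{COLT}, 2022.

\bibitem[AW20]{AW20}
S. Assadi and C. Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020.

\bibitem[CHZ25]{CHZ25}
H. Chen, Y. He, and C. Zhang.
On the problem of best arm retention.
arXiv:2504.11866, 2025.

\bibitem[HRS20]{HRS20}
N. Haghtalab, T. Roughgarden, and A. Shetty.
Smoothed analysis of online and differentially private learning.
In \emph{NeurIPS}, 2020.

\bibitem[HYZ25]{HYZ25}
Y. He, Z. Ye, and C. Zhang.
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
In \emph{SODA}, 2025. Theorem and section numbers refer to arXiv:2405.19752.

\bibitem[JHTX21]{JHTX21}
T. Jin, K. Huang, J. Tang, and X. Xiao.
Optimal streaming algorithms for multi-armed bandits.
In \emph{ICML}, 2021. Corrected version: arXiv:2410.17835.

\bibitem[JLR00]{JLR00}
S. Janson, T. {\L}uczak, and A. Ruci\'nski.
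\emph{Random Graphs}. Wiley, 2000.

\bibitem[LG21]{LG21}
T. Lattimore and A. Gy\"orgy.
Mirror descent and the information ratio.
In \emph{COLT}, 2021.

\bibitem[LZWL23]{LZWL23}
S. Li, L. Zhang, J. Wang, and X.-Y. Li.
Tight memory-regret lower bounds for streaming bandits.
arXiv:2306.07903, 2023.

\bibitem[MPK21]{MPK21}
A. Maiti, V. Patil, and A. Khan.
Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization.
In \emph{NeurIPS}, 2021. Preprint: arXiv:2012.05142.

\bibitem[Wan23]{Wang23}
C. Wang.
Tight regret bounds for single-pass streaming multi-armed bandits.
In \emph{ICML}, 2023.

\bibitem[YZZ25]{YZZ25}
Z. Ye, C. Zhang, and J. Zhao.
Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits.
arXiv:2503.02428, 2025.

\end{thebibliography}
\end{document}
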